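# Relating Minimax Risk to Flows in a Graph, with an O(√log n) Guarantee for Transduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimax risk of predicting the labeling of a weighted $n$-vertex graph from $m$ random labels, over random labelings of expected cut at most $\phi$. On every graph, a semidefinite program determines this risk up to a factor $O(\sqrt{\log(2n/m)})$, an additive $\varepsilon$, and a factor $O(\log(1/\varepsilon))$ in $m$. The program yields a polynomial-time learner. Given $\phi$, and with no extra labels, it attains within $O(\sqrt{\log(2n/m)})$ every achievable rate that decays at most polynomially in $m$. The factor is constant on graphs excluding a fixed minor. In contrast, forming at most $m$ clusters and then labeling the clusters can lose a factor $\Omega(\log n)$.

## 1 INTRODUCTION

We relate the difficulty of predicting the labeling of a graph to the flows which the graph can carry. The usual assumption in graph-based transduction is that the true labeling has a small cut (Blum and Chawla, 2001; Zhu et al., 2003). Hanneke (2006) and Lever (2010) ask which features of a graph decide how useful this assumption is.

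The known answers are upper bounds. Kleinberg et al. (2004) and Hanneke (2006) use edge connectivity. Lever (2010), following Herbster (2008), uses clustering in the resistance metric. He observes that his bound is the better one on weakly connected cliques and the worse one on a path. These bounds do not say how well the *best* learner does on a given graph.

We answer that question within a factor $O(\sqrt{\log(2n/m)})$, for guarantees which are concave in the cut, as the bounds above are. The relevant quantity is the value $U$ of a semidefinite program. It searches for a second graph which can be routed in the given one and whose smooth functions are easy to recover. We prove the following.

- $U$ bounds the risk of every learner from below, up to this factor and a constant factor in $m$ (Theorem 3.4).
- A polynomial-time learner built from $U$ matches, up to this factor, every achievable rate of at most polynomial decay. It also tolerates corrupted labelings (Theorem 4.4, Corollary 4.5).
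- Learners which form at most $m$ clusters and then label them lose $\Omega(\log n)$ on the hypercube, whatever metric they use (Theorem 5.1).

We know of no earlier guarantee of this kind with a factor $o(\log n)$ on all graphs. The standard reductions of a graph to trees lose at least a logarithm (Räcke, 2008; see John et al., 2026, for a use in label selection). The online bounds of Cesa-Bianchi et al. (2013) are optimal up to logarithms for a different parameter, the resistance-weighted cut. Rounding a semidefinite program to $k$ clusters costs $O(\sqrt{\log n\log k})$ with the method of Bansal et al. (2014), which is again logarithmic when $k=n^{\Omega(1)}$.

Our main observation is that a lower bound does not need clusters. It needs only a random labeling that has a small cut and takes many bits to describe. The chaining argument of Arora et al. (2009) produces cuts which stay correlated with a Gaussian process, and the dual of our program makes that process high-dimensional. Comparing linear and arbitrary estimators through a Gaussian prior is an idea found in Donoho et al. (1990) and Juditsky and Nemirovski (2018).

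We do not prove that the factor $\sqrt{\log n}$ is necessary. For a worst-case cut budget, as opposed to an expected one, our comparison loses a further factor depending on the accuracy (Corollary 4.3).

## 2 PRELIMINARIES

Let $\mathcal G$ be an undirected graph on a set $V$ of $n$ vertices, with weights $w_{xy}\ge0$. Sums over $xy$ run over unordered pairs. For labelings $h,y\in\{-1,1\}^V$ put
$$\mathrm{cut}(h):=\sum_{xx'}w_{xx'}\mathbf 1[h_x\ne h_{x'}],\qquad \mathrm{dist}(h,y):=\tfrac1n|\{x:h_x\ne y_x\}|.$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $L_{\mathcal H}$ for the Laplacian of a graph $\mathcal H$. The letters $c,C$ denote positive universal constants.

A learner, possibly randomized, receives $\mathcal G$ and the labels of $y$ on a set $\mathcal S$ of $m$ vertices, drawn uniformly without replacement and independently of $y$. It outputs a labeling $\hat y$, and its *risk* is $\mathbb E\,\mathrm{dist}(\hat y,y)$. If $\hat y$ is correct on $\mathcal S$, this is $(n-m)/n$ times the expected transductive risk.

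**Definition** For $\phi>0$, the *minimax risk* is
$$\mathcal M(\phi,m):=\inf_{\text{learners}}\ \sup_{y:\ \mathbb E\,\mathrm{cut}(y)\le\phi}\ \mathbb E\,\mathrm{dist}(\hat y,y),$$
where $y$ ranges over random labelings and the learners are computationally unrestricted. It is zero for $m\ge n$. We define $\mathcal M^{\rm wc}(\phi,m)$ in the same way with the worst-case constraint $\mathrm{cut}(y)\le\phi$.

Suppose a learner has risk at most $\Psi(\mathrm{cut}(y))$ on every labeling $y$, where $\Psi$ is concave and nondecreasing. Then $\mathcal M(\phi,m)\le\Psi(\phi)$ by Jensen's inequality, so $\mathcal M$ lies below every such guarantee.

Being an infimum of nonnegative, nondecreasing, concave functions of $\phi$, the minimax risk satisfies
$$\mathcal M(\alpha\phi,m)\le\alpha\,\mathcal M(\phi,m)\qquad(\alpha\ge1).\tag{1}$$
By Markov's inequality, for $\eta>0$,
$$\mathcal M^{\rm wc}(\phi,m)\le\mathcal M(\phi,m)\le\mathcal M^{\rm wc}(\phi/\eta,m)+\eta.\tag{2}$$

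We use two standard Gaussian facts. The maximum of $N$ centered Gaussians of variance at most $\sigma^2$ has mean at most $\sigma\sqrt{2\ln N}$. A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$. The following result is needed only for graphs with an excluded minor.

**Theorem 2.1.** *(Klein et al., 1993; Fakcharoenphol and Talwar, 2003) Let $d$ be the shortest-path distance, for any nonnegative edge lengths, in a graph with no $K_r$ minor. For every $\delta>0$ there is a random partition of the vertices into parts of diameter at most $\delta$, such that each ball of radius $\delta/(Cr^2)$ lies within one part with probability at least $1/2$.*

In claims of polynomial time we neglect the error of solving a semidefinite program numerically. It adds $2^{-p}$ to the risk at a cost polynomial in $p$.

## 3 RELATING RISK TO FLOW STRUCTURE

**Definition** A graph $\mathcal H$ on $V$, with weights $H_{xy}\ge0$, is *routable with congestion $b$* if one can send $H_{xy}$ units of flow between every pair $x,y$ simultaneously, while loading each edge $e$ of $\mathcal G$ by at most $bw_e$.

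In this case every cut of $\mathcal H$ weighs at most $b$ times the same cut of $\mathcal G$.

### 3.1 A DUALITY BETWEEN SMOOTHERS AND EMBEDDINGS

**Definition** For $k>0$, let $U(\phi,k)$ be the minimum of $\frac1n\big(b\phi+\sum_xa_x\big)$ over $a\in\mathbb R^V_{\ge0}$, $b\ge0$, graphs $\mathcal H$ routable with congestion $b$, and $n\times n$ matrices $A$, subject to
$$(I-A)^\top(I-A)\preceq\mathrm{diag}(a)+L_{\mathcal H},\qquad |Ae_x|^2\le\frac kn\ \ (x\in V),\qquad\|I-A\|\le200.\tag{3}$$

By Schur complements this is a semidefinite program of polynomial size. We think of $A$ as a smoother with $k$ degrees of freedom. The first constraint gives, for every labeling $h$,
$$|(I-A)h|^2\le\sum_xa_x+4b\,\mathrm{cut}(h).\tag{4}$$
The second constraint lets us estimate $Ah$ from $O(k)$ labels. The third gives robustness to corruption.

The dual solution is an embedding of the graph which is spread over many directions.

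**Lemma 3.1.** *There are a shortest-path distance $d$ on $\mathcal G$ with $\sum_{xy}w_{xy}d(x,y)\le\phi$, vectors $F(x)$ for $x\in V$, a set $B\subseteq V$, and unit vectors $u(x)$ for $x\in B$, such that:*

1. *$|F(x)|\le1$ and $|F(x)-F(y)|^2\le d(x,y)$ for all $x,y\in V$;*
2. *$\big|\sum_{x\in B}\theta_xu(x)\big|^2\le\frac{4n}k\sum_{x\in B}\theta_x^2$ for all real $\theta$;*
3. *for $x\in B$, $F(x)\neq0$ and $v(x):=F(x)/|F(x)|$ satisfies $|u(x)-v(x)|\le1/50$;*
4. *$2\sum_{x\in B}|F(x)|^2\ge\max\big\{nU(\phi,k),\ \sum_{x\in V}|F(x)|^2\big\}$.*

The distance $d$ may vanish between distinct vertices, and is infinite between components.

**Proof** For a matrix $\Sigma\succeq0$ write $\delta_{xy}:=\Sigma_{xx}+\Sigma_{yy}-2\Sigma_{xy}$. Let $\mathcal K$ be the compact convex set of $\Sigma\succeq0$ such that all $\Sigma_{xx}\le1$ and $\sum H_{xy}\delta_{xy}\le b\phi$ whenever $\mathcal H$ is routable with congestion $b$. By linear programming duality for multicommodity flows, the last condition means that some shortest-path distance $d\ge\delta$ has $\sum w_{xy}d(x,y)\le\phi$.

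Fix $A$ and dualize the first constraint in (3), which is strictly feasible for large $a$. Then apply the minimax theorem. This gives
$$nU(\phi,k)=\max_{\Sigma\in\mathcal K}\ \min_A\ \mathrm{tr}\big((I-A)\Sigma(I-A)^\top\big),$$
where $A$ is subject to the other two constraints. Fix a maximizer $\Sigma$ and its distance $d$.

Those two constraints are strictly feasible at $A=0$. Hence there are multipliers $D\succeq0$, diagonal, and $Z\succeq0$ with
$$nU(\phi,k)=\min_A\mathrm{tr}\big((I-A)(\Sigma+Z)(I-A)^\top+ADA^\top\big)-\tfrac kn\mathrm{tr}D-200^2\,\mathrm{tr}Z,$$
where $A$ is now unconstrained. Let $Y$ be the parallel sum of $\Sigma+Z$ and $D$, defined by
$$z^\top Yz:=\min_{z'}\ \big[(z-z')^\top(\Sigma+Z)(z-z')+z'^\top Dz'\big].$$
Clearly $Y\succeq0$. Taking $z'=0$ and $z'=z$ shows that $Y\preceq\Sigma+Z$ and $Y\preceq D$. Minimizing over $A$ row by row gives
$$\mathrm{tr}\,Y=nU(\phi,k)+\tfrac kn\mathrm{tr}D+200^2\,\mathrm{tr}Z.\tag{5}$$

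Since $Y\preceq\Sigma+Z$, we can write $Y^{1/2}=\Sigma^{1/2}R_1+Z^{1/2}R_2$ with $\|R_1\|,\|R_2\|\le1$. Let $G(x)=F(x)+F'(x)$ be row $x$ of this identity. Property 1 follows from $\Sigma\in\mathcal K$. Also $\sum_x|G(x)|^2=\mathrm{tr}\,Y$ and $\sum_x|F'(x)|^2\le\mathrm{tr}Z$.

Let $B$ consist of the vertices with
$$G(x)\ne0,\qquad\tfrac knD_{xx}\le4|G(x)|^2,\qquad|F'(x)|\le|G(x)|/100,$$
and put $u(x):=G(x)/|G(x)|$. The third condition gives property 3. Since $Y\preceq D$,
$$\Big|\sum_{x\in B}\theta_xu(x)\Big|^2\le\sum_{x\in B}\theta_x^2\frac{D_{xx}}{|G(x)|^2},$$
which gives property 2. Finally, by (5),
$$\sum_{x\notin B}|G(x)|^2\le\tfrac k{4n}\mathrm{tr}D+100^2\,\mathrm{tr}Z\le\tfrac14\mathrm{tr}\,Y,$$
so $\sum_B|F(x)|^2\ge0.99^2\cdot\frac34\mathrm{tr}\,Y$. Equation (5) also gives $nU(\phi,k)\le\mathrm{tr}\,Y$ and $\sum_V|F(x)|^2\le(1+\frac1{200})^2\,\mathrm{tr}\,Y$. Property 4 follows. □

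#### 3.1.1 Examples

1. **Clusterings.** Divide $V$ into $k$ clusters of size $n/k$, and let $A$ average over clusters. Then $(I-A)^\top(I-A)=L_{\mathcal H}$, where $\mathcal H$ joins each pair within a cluster with weight $k/n$. If the clusters are unweighted cliques of $\mathcal G$, the congestion is at most $k/n$, so $U(\phi,k)\le k\phi/n^2$. If they are intervals of an unweighted path, it is at most $n/(4k)$, so $U(\phi,k)\le\phi/(4k)$. One quantity thus covers both ends of the range of graphs discussed by Lever (2010).

2. **Spectral smoothing.** Let $A$ project onto the eigenvectors of $L_{\mathcal G}$ with eigenvalue at most $\lambda>0$. Taking $\mathcal H=\mathcal G/\lambda$ gives $U(\phi,k)\le\phi/(\lambda n)$ for $k\ge n\max_xA_{xx}$.

### 3.2 BOUNDING THE MINIMAX RISK FROM BELOW

We require a form of the chaining argument of Arora et al. (2009). The use of variances follows the presentation of Barak and Steurer (2016). Versions which depend on local growth appear in Chang et al. (2024). We include a proof for completeness.

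**Lemma 3.2.** *Let $(X,\rho)$ be a finite pseudometric space in which balls of radius $1/4$ have at most $N$ points, where $N\ge2$. Let $v(x)$ be unit vectors with $|v(x)-v(y)|^2\le\rho(x,y)$, and let $g$ be a standard Gaussian vector. Put $\Delta=c/\sqrt{\log N}$ for a sufficiently small universal $c$. There is a set $R(g)\subseteq X$ with $\mathbb E|R(g)|\le|X|/100$ such that*
$$|\langle g,v(x)-v(y)\rangle|<\tfrac12\qquad\text{whenever }x,y\notin R(g)\text{ and }\rho(x,y)\le\Delta.$$

**Proof** Consider the pairs with $\rho(x,y)\le\Delta$ and $|\langle g,v(x)-v(y)\rangle|\ge1/2$. Choose a maximal matching $M(g)$ of such pairs greedily, in a fixed order, and let $R(g)$ be its vertex set. It suffices to show that $P:=\mathbb E|M(g)|\le|X|/200$.

Orient each matched pair from $x$ to $y$ so that $\langle g,v(y)-v(x)\rangle\ge1/2$. Replacing $g$ by $-g$ reverses all orientations. So each $x$ is a tail and a head with the same probability $p_x$, and $\sum_xp_x=P$. Define
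$$W_j(x):=\max_{z:\ \rho(x,z)\le j\Delta}\langle g,v(z)-v(x)\rangle,\qquad\Phi_j:=\sum_xp_x\,\mathbb EW_j(x).$$
The variance of $W_j(x)$ is at most $j\Delta$. If $j\Delta\le1/4$, its mean is at most $\sqrt{2j\Delta\ln N}$.

By the triangle inequality, $W_{j+1}(x)\ge W_j(y)+1/2$ for each matched pair oriented from $x$ to $y$. Sum over the matching and take expectations. Replacing $W_{j+1}(x)$ or $W_j(x)$ by its mean changes the contribution of $x$ by at most $\sqrt{(j+1)\Delta}$. Therefore
$$\Phi_{j+1}\ge\Phi_j+P/2-2|X|\sqrt{(j+1)\Delta}.$$

Suppose that $P>|X|/200$, and put $\kappa=1600^{-2}$ and $J=\lfloor\kappa/\Delta\rfloor$. Then $\Phi_{j+1}\ge\Phi_j+P/4$ for all $j<J$. As $\Phi_0=0$,
$$JP/4\le\Phi_J\le P\sqrt{2\kappa\ln N}.$$
This is false when $c$ is small enough. □

Let $r$ be the least integer such that $\mathcal G$ has no $K_r$ minor. For $1\le m\le n$ define
$$\alpha_m:=C\min\Big\{\sqrt{\log(2n/m)},\ r^2\Big\},\qquad C_0:=144^2,$$
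where $C$ is a sufficiently large universal constant.

Take $k=C_0m$, assume $k<n$, and fix the objects of Lemma 3.1. For $\tau\in\{4^{-1},4^{-2},\dots\}$ put
$$B_\tau:=\{x\in B:\tau<|F(x)|^2\le4\tau\},\qquad N_\tau:=\{x\in V:d(x,B_\tau)\le\tau/4\}.$$
Let $g$ be a standard Gaussian vector. We now turn each set $B_\tau$ into a labeling correlated with $g$.

**Lemma 3.3.** *For each $\tau$ there is a random labeling $h^\tau$, depending on $g$ and on independent randomness, such that:*

1. *$h^\tau=-1$ outside $N_\tau$;*
2. *$\mathbb P(h^\tau_x\ne h^\tau_y)\le\alpha_m\,d(x,y)/(6\tau)$ for all $x,y$;*
3. *$\mathbb E\sum_{x\in B_\tau}h^\tau_x\langle g,u(x)\rangle\ge|B_\tau|/3$.*

**Proof** We shall choose $\Delta\in[6/\alpha_m,1/4]$ and a random set $Q\subseteq B_\tau$. Draw $t$ uniformly from $[0,\Delta\tau]$, and let $h^\tau_x=1$ exactly when $d(x,Q)\le t$. Properties 1 and 2 then hold for any choice of $Q$.

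Radial projection onto a ball is $1$-Lipschitz, so on $B_\tau$ we have
$$|v(x)-v(y)|^2\le d(x,y)/\tau.$$
There are two cases, according to which term attains the minimum in $\alpha_m$.

*The logarithmic term.* Give $B_\tau$ the pseudometric $\rho=d/\tau$. If $\rho(x,y)\le1/4$ then $|u(x)-u(y)|\le0.54$, and so $\langle u(x),u(y)\rangle\ge1/2$. If a ball of radius $1/4$ has $s$ points, Lemma 3.1(2) therefore gives $s^2/4\le4ns/k$. So Lemma 3.2 applies with $N=16n/k\le2n/m$, and supplies $\Delta$ and $R(g)$.

Write $\gamma_x=\langle g,v(x)\rangle$ and put $Q=\{x\in B_\tau\setminus R(g):\gamma_x\ge1/4\}$. Then $h^\tau_x=\mathrm{sgn}\,\gamma_x$ on $B_\tau$, except possibly when $|\gamma_x|<1/4$ or $x\in R(g)$. We have
$$\mathbb E|\gamma_x|>0.79,\qquad\mathbb E|\gamma_x|\mathbf 1[|\gamma_x|<\tfrac14]<0.03,\qquad\mathbb E\sum_{x\in R(g)}|\gamma_x|\le|B_\tau|/10,$$
the last by Cauchy–Schwarz. Hence $\mathbb E\sum_{B_\tau}h^\tau_x\gamma_x\ge(0.79-0.06-0.2)|B_\tau|$. Replacing $v$ by $u$ loses at most $|B_\tau|/50$.

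*The minor term.* Apply Theorem 2.1 with $\delta=\tau/100$, independently of $g$, and let $\Delta\tau$ be the radius in that theorem. Call $x$ padded if its ball of this radius lies within its part. In each part meeting $B_\tau$, fix a representative $z\in B_\tau$. Let $Q$ consist of the padded points of $B_\tau$ whose representative has $\langle g,v(z)\rangle>0$.

Condition on the partition and on $t$, and let $x\in B_\tau$ have representative $z$. As a function of $g$, the label $h^\tau_x$ is either constant or equal to $\mathrm{sgn}\langle g,v(z)\rangle$. It is the latter if $x$ is padded. In the first case $x$ contributes zero to property 3. In the second it contributes $\sqrt{2/\pi}\,\langle v(z),u(x)\rangle>2/3$, since $|v(z)-u(x)|\le0.12$. Each $x$ is padded with probability at least $1/2$. □

**Theorem 3.4.** *For every weighted graph, every $\phi>0$ and every $1\le m\le n$,*
$$U(\phi,C_0m)\ \le\ 1152\,\mathcal M(\alpha_m\phi,m)\ \le\ 1152\,\alpha_m\,\mathcal M(\phi,m).$$

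**Proof** The second inequality is (1). If $k=C_0m\ge n$, then $A=I$ shows that $U(\phi,k)=0$. So assume $k<n$.

Define a random labeling $y$ as follows. Choose the scale $\tau$ with probability $\tau$, independently of everything else, and put $y=h^\tau$. With the remaining probability, $2/3$, put $y\equiv-1$.

*Counting.* If $x\in N_\tau$, then $\frac12\sqrt\tau<|F(x)|\le\frac52\sqrt\tau$. So each vertex lies in at most three of the sets $N_\tau$, and each of these has $\tau\le4|F(x)|^2$. Put $T:=\sum_\tau\tau|B_\tau|$, so that $T\ge\frac14\sum_B|F(x)|^2$. Lemma 3.1(4) gives
$$T\ge nU(\phi,k)/8,\qquad\sum_\tau\tau|N_\tau|\le12\sum_{x\in V}|F(x)|^2\le96\,T.\tag{6}$$

*The expected cut.* An edge $xx'$ can be cut by $h^\tau$ only if it meets $N_\tau$, which happens for at most six values of $\tau$. By Lemma 3.3(2), it is cut by $y$ with probability at most $\alpha_md(x,x')$. Thus $\mathbb E\,\mathrm{cut}(y)\le\alpha_m\phi$.

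*The information in the sample.* Fix a learner, and let $\hat h^\tau$ be its output when the scale is $\tau$. Condition on $\mathcal S$ and on the learner's own randomness, both of which are independent of $g$. The labels outside $N_\tau$ are fixed. So $\hat h^\tau$ lies in a fixed list of at most $2^s$ labelings, where $s=|\mathcal S\cap N_\tau|$.

For each labeling $f$ in the list, $\sum_{B_\tau}f_x\langle g,u(x)\rangle$ is a centered Gaussian. By Lemma 3.1(2) its variance is at most $4n|B_\tau|/k$. Apply the Gaussian maximal inequality, and then Jensen's inequality with $\mathbb Es=m|N_\tau|/n$. This gives
$$\mathbb E\sum_{x\in B_\tau}\hat h^\tau_x\langle g,u(x)\rangle\le\sqrt{\frac{6m}k|N_\tau||B_\tau|}.$$
Multiply by $\tau$ and sum. By Cauchy–Schwarz and (6), the result is at most $24\sqrt{m/k}\,T=T/6$.

*The number of errors.* Let $E_\tau$ be the expected number of errors given the scale $\tau$. By Lemma 3.3(3), the preceding estimate, and Cauchy–Schwarz,
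$$\frac T6\le\sum_\tau\tau\,\mathbb E\sum_{x\in B_\tau}(h^\tau_x-\hat h^\tau_x)\langle g,u(x)\rangle\le2\Big(\sum_\tau\tau E_\tau\Big)^{1/2}T^{1/2}.$$
The learner's risk is therefore at least $\frac1n\sum_\tau\tau E_\tau\ge T/(144n)\ge U(\phi,k)/1152$. □

## 4 APPLICATION TO TRANSDUCTION

### 4.1 A LINEAR LEARNER

A sample of size $m$ drawn without replacement can simulate $m$ independent uniform draws. Order the sample at random. When $j$ distinct vertices have been used, repeat a uniformly chosen one with probability $j/n$, and otherwise take the next. We may therefore work with independent draws.

Let $A$ be optimal for $U(\phi,k)$, with $k$ an integer. A *step at level $k$* draws $3k$ fresh labeled vertices $x_i$ and replaces the current estimate $f\in\mathbb R^V$ by
$$f':=A\Big(f+\frac n{3k}\sum_{i=1}^{3k}(y_{x_i}-f_{x_i})\,e_{x_i}\Big).$$
The final prediction is $\mathrm{sgn}f$, which makes at most $|y-f|^2$ errors. Estimating residuals on fresh batches in this way is standard in Monte Carlo approximation (Krieg, 2019).

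**Lemma 4.1.** *For every $y$ and $f$, one step gives $\mathbb E|y-f'|^2\le|(I-A)y|^2+\frac13|y-f|^2$.*

**Proof** We have $\mathbb Ef'=Ay$, and by (3),
$$\mathbb E|f'-Ay|^2\le\frac n{3k}\sum_x(y_x-f_x)^2|Ae_x|^2\le\tfrac13|y-f|^2.\qquad\square$$

Starting from $f=0$, take $t$ steps at level $k$ and apply (4). Together with Theorem 3.4 this gives a two-sided estimate.

**Theorem 4.2.** *For every weighted graph, every $\phi>0$, every $1\le m\le n$, and all positive integers $k,t$ with $3kt\le m$,*
$$\frac{U(\phi,C_0m)}{1152\,\alpha_m}\ \le\ \mathcal M(\phi,m)\ \le\ 6\,U(\phi,k)+3^{-t}.$$
*The upper bound is achieved in polynomial time.*

We specialize this to the class of labelings with bounded cut.

**Corollary 4.3.** *Let $0<\varepsilon<1/2$, and suppose that $\mathcal M^{\rm wc}(C\alpha_m\phi/\varepsilon,m)\le\varepsilon/C$. Then a polynomial-time learner using $O(m\log(1/\varepsilon))$ labels has risk at most $\varepsilon$ on every labeling of cut at most $\phi$.*

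**Proof** For large $C$, Theorem 3.4 and (2) with $\eta=\varepsilon/C$ give $U(\phi,C_0m)\le\varepsilon/12$. Take $k=C_0m$ and $t=\lceil\log_3(2/\varepsilon)\rceil$ in the upper bound. If $3kt>n$, read all the labels instead. □

### 4.2 RISK ANALYSIS WITHOUT EXTRA LABELS

Using several levels removes the loss in the number of labels. The comparison is then with
$$\overline{\mathcal M}(\phi,m):=\max_{1\le k\le m}e^{-c_1\sqrt{m/k}}\,\mathcal M(\phi,k),\qquad c_1:=\tfrac12(88C_0)^{-1/2}.$$
If $\mathcal M(\phi,k)\le(m/k)^s\varepsilon$ for all $k\le m$, then $\overline{\mathcal M}(\phi,m)\le C_s\varepsilon$, where $C_s$ depends only on $s$.

**Theorem 4.4.** *There is a polynomial-time learner which, given $\mathcal G$, $\phi$ and $m$ random labels, has the following guarantee. For every pair of labelings $(h,y)$, possibly random, with $\mathbb E\,\mathrm{cut}(h)\le\phi$, its risk on the true labeling $y$ satisfies*
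$$\mathbb E\,\mathrm{dist}(\hat y,y)\ \le\ C\,\mathbb E\,\mathrm{dist}(h,y)+C\,\overline{\mathcal M}(\alpha_m\phi,m).$$
*The last term is at most $C\alpha_m\overline{\mathcal M}(\phi,m)$.*

**Proof** Write $\nu=\mathbb E\,\mathrm{dist}(h,y)$, and let $p(h)\le1/2$ be the fraction of vertices carrying the minority label of $h$. We first claim that
$$\mathbb E\,p(h)\le4\,\mathcal M(\phi,1).\tag{7}$$
With probability $1/2$, replace $h$ by the constant labeling equal to its majority label. This does not increase the expected cut. Given $h$, a single random label fails to distinguish the two alternatives with probability at least $1/2$. On that event the average error of any learner is at least $p(h)/2$. This proves (7).

The learner starts from the constant function equal to one random label. By (7), this function has
$$\tfrac1n\mathbb E|y-f|^2\le8\,\mathbb E\,p(y)\le8\nu+32\,\mathcal M(\phi,1).$$
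If $m<22C_0$ we stop here, and the result holds.

Otherwise let $J$ be the largest integer with $22C_02^J\le m$. For $i=0,\dots,J$ in turn, take $t_i:=\lceil2^{(J-i)/2}\rceil$ steps at level $C_02^i$. The number of labels used is at most
$$1+6C_02^J\sum_{j\ge0}2^{-j/2}\le m.$$

Let $A_i$ be the smoother used at stage $i$. By (4), the bound $\|I-A_i\|\le200$, and Theorem 3.4,
$$\beta_i:=\tfrac1n\mathbb E|(I-A_i)y|^2\le8\,U(\phi,C_02^i)+C\nu\le C\sqrt{m/2^i}\;\mathcal M(\alpha_m\phi,2^i)+C\nu.$$
The last step uses $\alpha_{2^i}\le2\sqrt{m/2^i}\,\alpha_m$ and (1).

By Lemma 4.1, stage $i$ takes a normalized mean squared error $\epsilon$ to at most $\frac32\beta_i+e^{-t_i}\epsilon$. So in the final error, $\frac32\beta_i$ carries a weight of at most
$$\exp\big(1-2^{(J-i-1)/2}\big)\le\exp\big(1-2c_1\sqrt{m/2^i}\big),$$
since $m<44C_02^J$. The weight of the initial error obeys the same bound with $i=0$. The risk is therefore at most
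$$C\big(\nu+\overline{\mathcal M}(\alpha_m\phi,m)\big)\sum_{i=0}^J\sqrt{m/2^i}\;e^{-c_1\sqrt{m/2^i}},$$
and the sum is bounded by a universal constant. The final assertion is (1). □

**Corollary 4.5.** *Let $\Psi$ be concave and nondecreasing, and let $s\ge0$. Suppose that for each $k\le m$ some learner, of any running time, has risk at most $(m/k)^s\,\Psi(\mathrm{cut}(y))$ from $k$ labels on every labeling $y$. Then the learner of Theorem 4.4 has risk at most $C_s\,\alpha_m\Psi(\phi)$ from $m$ labels on every labeling of cut at most $\phi$.*

**Proof** The hypothesis gives $\mathcal M(\phi,k)\le(m/k)^s\Psi(\phi)$ for $k\le m$. Apply Theorem 4.4 with $h=y$. □

The learner does not need to know $\Psi$, $s$ or $r$. The factor $\alpha_m$ is constant on planar graphs, and on all graphs when a constant fraction of the vertices is labeled.

#### 4.2.1 Comparison

For $m<n/2$, Lever (2010, Theorem 4.4) implies that a minimum-cut labeling consistent with the sample has risk
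$$O\Big(\sqrt{|\mathcal C|/m}+\sqrt{\rho\,\mathrm{cut}(y)/m}\Big).$$
Here $\mathcal C$ is any clustering, and $\rho$ is its mean squared distance to the centroids in the square root of the resistance metric. For fixed $\mathcal C$ this bound has the form required by Corollary 4.5. So do the bounds derived from edge connectivity (Kleinberg et al., 2004; Hanneke, 2006). One learner therefore matches all of these within $O(\alpha_m)$, and every other bound of this form.

Improving the factor appears to be related to a well-known approximation problem. Let $\mathcal G$ be connected, and let $\phi$ be at most its minimum cut. Put $s^\star=\max_hp(h)/\mathrm{cut}(h)$ over nonconstant $h$. The constant predictor and (7) give
$$\phi s^\star/4\le\mathcal M(\phi,1)\le2\phi s^\star.$$
So evaluating the minimax risk at $m=1$ is the sparsest cut problem, for which the best polynomial-time factor known to us is $O(\sqrt{\log n})$ (Arora et al., 2009). This concerns evaluating the risk, and is not a hardness theorem for learning.

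## 5 APPLICATION TO THE CLUSTER ASSUMPTION

Call a learner a *clustering learner* if, without looking at the labels, it partitions $V$ into at most $m$ clusters, and then outputs a labeling which is constant on each cluster. The partition may be random and may depend on $\mathcal S$. This includes the nearest-neighbor rule in any metric, in particular the resistance metric. No such learner has the guarantee of Theorem 4.4.

**Theorem 5.1.** *Let $\mathcal G$ be the unweighted hypercube $\{-1,1\}^D$ with $D$ even, and put $n=2^D$, $m=\sqrt n$ and $\phi=n/2$. Then $\overline{\mathcal M}(\phi,m)=O(1/\log n)$. Every clustering learner has risk at least $1/10$ on some labeling of cut $\phi$.*

**Proof** The characters of degree $j$ have Laplacian eigenvalue $2j$. At most $n^{0.3}$ characters have degree at most $D/20$, and the projection onto them has constant diagonal. Example 2 with $\lambda=D/10$ gives $U(\phi,\lceil n^{0.3}\rceil)\le5/D$.

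For large $D$, Theorem 4.2 with $t=D$ now gives $\mathcal M(\phi,k)=O(1/D)$ for all $k\ge n^{0.4}$. Smaller values of $k$ have weight at most $\exp(-c_1n^{0.05})$ in $\overline{\mathcal M}(\phi,m)$. This proves the first claim.

Each coordinate labeling $x\mapsto x_i$ has cut $n/2$. Fix a partition into at most $m$ clusters. Let $X$ be a uniform vertex and let $K$ be its cluster. With entropy measured in bits,
$$\sum_{i=1}^D\mathrm H(X_i\mid K)\ge\mathrm H(X\mid K)\ge D-\log_2m=D/2.$$
Let $\epsilon_i$ be the least error in predicting $X_i$ from $K$. By Fano's inequality and concavity, the binary entropy of $\frac1D\sum_i\epsilon_i$ is at least $1/2$, so this average exceeds $1/10$. The law of the partition does not depend on $i$. Averaging over it shows that the risk is at least $1/10$ for some $i$. □
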